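# Stability Analysis of Parallel Episodic Learning: How Many Rollouts Replace Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many parallel rollouts on-policy linear TD learning needs to be stable without experience replay. Consider $K$ rollouts, episodes of at most $H$ steps, and well-conditioned features. If the rollouts are independent and exactly in steady state, the largest step size that is safe for all tasks is $\Theta(K^{1/2}/H)$. If they also idle for a geometric time between episodes, a device known as recursive perturbation, it is $\tilde\Theta(K^{2/3}/H)$. Both laws hold until the step size reaches a constant. A constant step size, which is safe with one independently replayed transition per update, therefore takes $\Theta(H^2)$ rollouts without perturbation and $\tilde\Theta(H^{3/2})$ with it. Neither another aperiodic waiting time of no larger mean nor evenly staggered resets can improve the exponent $2/3$. The stability bounds do not depend on the feature dimension, and the divergent examples use three features.

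## 1 Introduction

A reinforcement learning (RL) agent that updates its weights at every time step learns from strongly correlated data. One remedy is *experience replay*, which draws each batch at random from past data [12]. Another is to run many copies of the environment and form each batch from their latest transitions [4, 13]. The second remedy rests on the belief that enough parallel rollouts do the job of a replay buffer. How many are enough?

For episodic tasks, Huang [6] gave the parallel approach a foundation. He showed that the repeated episodes form a Markov chain with a unique steady state, in which one time slice of $K$ independent rollouts is an i.i.d. on-policy sample. He proposed *recursive perturbation* to reach that state quickly, and suggested mixing-time and non-equilibrium analyses as future work. Later experiments confirmed that desynchronizing the rollouts helps [1].

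An unbiased batch does not settle the matter, because the weights it acts on were produced by the same rollouts moments earlier. Standard analyses control this dependence by making the step size so small that the weights barely move in one mixing time [3, 17]. The step size they allow does not grow with $K$.

In this paper we find how the safe step size grows with $K$. It follows a square-root law in the steady state (Section 4) and a two-thirds law under recursive perturbation (Section 5). Each law is matched by a task on which learning diverges.

Conceptually, stability is thus not determined by the distribution of a batch, and perturbation remains useful after the steady state has been reached (Section 6). Algorithmically, we obtain a sufficient number of rollouts for any uniformly mixing task, episodic or continual (Section 7).

## 2 Preliminaries

We write $c,C,\lambda_0$ for positive absolute constants, where $c$ and $C$ may change between occurrences. The symbol $\asymp$ means equality up to such constants. Vector norms are Euclidean and matrix norms are operator norms.

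**Episodic learning process.** Following [6], a fixed policy induces an irreducible, positive recurrent Markov chain on a countable set of reachable states. All *terminal* states have the same transition probabilities, so each one begins a fresh episode. Let $T$ be the episode length, $\bar T=\mathbb E[T]$, and $\rho$ the stationary distribution.

**Recursive perturbation.** Add a null state. From a terminal or null state, the perturbed chain begins an episode with probability $1/\bar T$ and otherwise moves to the null state. This is the parameter choice of [6].

**Linear TD learning.** Let $\phi(s)\in\mathbb R^d$ be features with $|\phi(s)|\le1$, and let $\gamma(s)\in[0,1]$ be a discounting function. At time $t$, rollout $j$ supplies a transition $(s,s')$ and the matrix
$$a_t^j=\phi(s)\big(\phi(s)-\gamma(s')\phi(s')\big)^\top .$$
Write $\langle\cdot\rangle$ for the average over $j=1,\dots,K$, and put $A_t=\langle a_t^j\rangle$. Batch TD(0) with step size $\alpha$ is
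$$w_{t+1}=(I-\alpha A_t)w_t+\alpha\langle R(s')\phi(s)\rangle .$$
We assume $0<\alpha\le1/4$ throughout.

The difference between two runs on the same data is propagated by $\Phi_t=(I-\alpha A_{t-1})\cdots(I-\alpha A_0)$. Learning is **stable** if $\Phi_t\to0$. It **diverges** if
$$\chi\doteq\limsup_t t^{-1}\log\|\Phi_t\|>0 ,$$
in which case the weights are unbounded for all $w_0$ outside a proper affine subspace. Neither notion involves the rewards, so we set $R=0$.

We use two classical results.

**Proposition 1** ([5]). *If $(A_t)$ is stationary and ergodic, then $\chi=\inf_t t^{-1}\mathbb E\log\|\Phi_t\|=\lim_t t^{-1}\mathbb E\log\|\Phi_t\|$ almost surely.*

If an irreducible, positive recurrent chain drives $(A_t)$, then $\chi$ takes this value from every initial state.

**Proposition 2** (Two-constants theorem [14]). *Let $u\le M$ be subharmonic on a bounded plane domain, with upper limit at most $M'$ at each point of a boundary set. If that set has harmonic measure $p$ seen from $z$, then $u(z)\le pM'+(1-p)M$.*

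## 3 Modeling parallel data collection

**Definition 1.** For $H\ge2$ and $\lambda>0$, an **$(H,\lambda)$-task** is an episodic learning process with $T\le H$, together with features that vanish at terminal and null states and satisfy $\mathbb E_\rho[\phi\phi^\top]\succeq\lambda I$.

Episodic tasks are undiscounted. Since the features vanish at episode boundaries, we may take $\gamma\equiv1$ for them.

**Definition 2.** We consider four ways to collect data.

- **Replay:** each batch consists of $K$ fresh independent steady-state transitions. This idealizes a large buffer.
- **Lockstep:** $K$ independent rollouts all begin an episode at time $0$.
- **Steady state:** $K$ independent rollouts start from $\rho$.
- **Recursive perturbation:** $K$ independent rollouts of the perturbed chain start from arbitrary states.

For a vector $w$ and the transition of rollout $j$ at time $t$, put $v=\phi(s)^\top w$ and $v'=\phi(s')^\top w$. Define the *dissipation*
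$$D_t^j(w)=v^2-2\gamma(s')vv'+v'^2,\qquad D_t=\langle D_t^j(w_t)\rangle .$$
It is a nonnegative quadratic form in $w$, and
$$2w^\top a_t^jw=D_t^j(w)+v^2-v'^2,\qquad |a_t^jw|^2\le D_t^j(w)\le4|w|^2. \tag{1}$$
In particular $|A_tw_t|^2\le D_t$. Along rollouts the terms $v^2-v'^2$ nearly telescope, as the next lemma shows.

**Lemma 1.** *Take any $K$ state sequences $(s_t^j)$ and any matrix $0\preceq\Sigma\preceq I$. Put*
$$B_t=\langle\phi(s_t^j)\phi(s_t^j)^\top\rangle-\Sigma,\qquad L_t=|w_t|^2-\alpha w_t^\top B_tw_t .$$
*Then $\frac34|w_t|^2\le L_t\le\frac54|w_t|^2$, and*
$$L_{t+1}\le L_t-\tfrac23\alpha D_t+2\alpha^2w_t^\top B_{t+1}A_tw_t, \tag{2}$$
$$L_{t+1}\le\big(1+8\alpha^3\|B_{t+1}\|^2\big)L_t-\tfrac12\alpha D_t. \tag{3}$$

*Proof idea:* The correction in $L_t$ cancels the telescoping terms, except for an error caused by the motion of $w_t$. See Appendix A.1. ∎

The first two schemes serve as baselines, since $K$ plays no role in them.

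**Proposition 3.** *(a) Under replay, every task is almost surely stable.*

*(b) If $\alpha\le1/(8H)$, every $(H,\lambda)$-task is almost surely stable under the other three schemes.*

*(c) If $\alpha\ge C/H$, some $(H,\lambda_0)$-task diverges in lockstep for every $K$.*

The proof is in Appendix A.2.

## 4 Steady state gives a square-root law

Our divergent tasks are variants of the state-sweeping environment of [6]. Their main component is a stretch of the episode that makes two weights rotate with very little damping. We identify $\mathbb R^2$ with $\mathbb C$, and write $\psi(x)=\sin\pi x$ and $\psi_k=\psi(k/n)$.

**Lemma 2** (Rotor). *Let $2n\le m\le4n$ and $2\pi/n\le\theta\le\alpha/1000$. There are $h\asymp1$ with $h\le1$ and $\nu\asymp\theta/\alpha$ such that the features $\phi_k=h\psi_ke^{i\nu k}$, $0\le k\le n$, have the following properties. The matrices $R_k=\phi_k(\phi_k-\phi_{k+1})^\top$ have norm $O(\theta/\alpha)$, and $I-\frac\alpha m\sum_{k<n}R_k$ is multiplication by a number*
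$$\zeta=|\zeta|e^{-i\theta},\qquad 1-|\zeta|\asymp\theta^2/\alpha .$$

*Proof idea:* The rotation is of first order in $\nu$ and the damping is of second order. See Appendix A.3. ∎

**Theorem 1.** *Consider steady-state data collection.*

*(a) If $\alpha\le\lambda\sqrt K/(320H)$, every $(H,\lambda)$-task is stable with probability at least $0.9$.*

*(b) If $K\ge C$ and $\alpha\ge C\sqrt K/H$, some $(H,\lambda_0)$-task with $d=3$ diverges with probability at least $0.9$.*

*Proof idea:* In (3), growth of order $\alpha^3/K$ per step competes with dissipation of order $\alpha\lambda/H^2$. This gives (a). For (b), take episodes of fixed length. The random phases of the rollouts then leave an imbalance of size $K^{-1/2}$ that repeats forever, and we tune a rotor to resonate with it. See Appendix A.4. ∎

Part (a) cannot hold with probability one, since the rollouts may start in lockstep by chance.

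## 5 Recursive perturbation gives a two-thirds law

Perturbation keeps renewing the phases, which limits how long a resonance can last.

**Lemma 3.** *If $T\le H$, the recursively perturbed chain is within total variation distance $1/4$ of stationarity after $5H$ steps, from any state.*

*Proof idea:* The probability of being between episodes solves a renewal equation with a decreasing kernel. Averaging the equation with its iterate gives a contraction. See Appendix A.5. ∎

The next theorem applies to any discounting function and does not require episodes.

**Theorem 2.** *Run $K$ independent copies of an irreducible chain. Let $\tau\ge1/\alpha$ be an integer such that, from any state, the chain is within total variation distance $1/4$ of stationarity after $\tau$ steps. Let $0<\mu\le1$ satisfy $\mathbb E D_t^j(w)\ge\mu|w|^2$ in steady state for every fixed $w$. Put $\Lambda=\log(K\tau/\mu)$. If*
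$$K\ge C\alpha\tau\Lambda^2\qquad\text{and}\qquad K^2\ge C\alpha^3\tau\Lambda^3/\mu, \tag{4}$$
*then almost surely $\chi\le-c\min\{\alpha\mu,\,1/(\tau\Lambda)\}$.*

*Proof idea:* The weights may change completely within one mixing time, so we cannot freeze them. Instead we delete one rollout's recent updates, which makes the weights nearly independent of its current state. The dissipation of the other $K-1$ rollouts controls the effect of the deletion. See Appendix A.6. ∎

**Theorem 3.** *Consider recursive perturbation.*

*(a) Every $(H,\lambda)$-task is almost surely stable if*
$$\alpha\le\frac{c\,\lambda^{1/3}K^{2/3}}{H\log^2(KH/\lambda)} .$$

*(b) If $K\ge C\log^3H$ and $\alpha\ge CK^{2/3}/H$, some $(H,\lambda_0)$-task with $d=3$ and constant episode length $T$ diverges almost surely.*

*(c) Part (b) remains true if the geometric waits are replaced by independent waits whose law depends only on $T$, has mean at most $T$, and makes the chain aperiodic. It also remains true for evenly staggered resets, where rollout $j$ has offset $\lfloor jT/K\rfloor$ and never waits.*

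*Proof idea:* Part (a) is Theorem 2 with $\tau\asymp H$ and $\mu\asymp\lambda/H^2$. For (b), take a rotor that turns through an angle $\Omega\asymp\sqrt{\alpha H}$ per episode. A third weight is coupled to it with a random sign. Feedback through the rotor increases that weight at rate $\alpha^2\Omega/K$ per episode, against dissipation $\alpha/H$. Feedback wins when $K\ll(\alpha H)^{3/2}$.

A computation over a finite time window only bounds $\chi$ from above. To get almost-sure divergence, we do the computation for complex values of the coupling and use the subharmonicity of $\chi$. See Appendix A.7. ∎

## 6 Conceptual implications

| Data collection | Law of one batch | Largest safe step size | Rollouts needed for $\alpha=1/4$ |
|---|---|---|---|
| Replay | i.i.d. on-policy | constant | $1$ |
| Lockstep | may depend on time | $\Theta(1/H)$ | no number suffices |
| Steady state | i.i.d. on-policy | $\Theta(K^{1/2}/H)$ | $\Theta(H^2)$ |
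| Recursive perturbation | i.i.d. on-policy in the limit, apart from idling | $\tilde\Theta(K^{2/3}/H)$ | $\tilde\Theta(H^{3/2})$ |

*Table 1: Worst case over $(H,\lambda_0)$-tasks for large $H$, in the ranges of the theorems. Step sizes are capped at $1/4$.*

Replay and steady-state collection give batches with exactly the same law at every step. Yet they need numbers of rollouts that differ by a factor of order $H^2$. No argument based only on the law of a batch can therefore justify replacing one with the other.

Recursive perturbation was proposed to remove an initial transient, so one might expect to switch it off afterwards. The last two rows show that starting in the steady state is no substitute for continuing to perturb. Although about half of its rollouts are idle, perturbation reduces the worst-case number needed by a factor of nearly $\sqrt H$.

## 7 Algorithmic implications

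The rule of scaling the step size in proportion to the batch size is unsafe under all the rollout schemes studied here. With recursive perturbation, the exponent $2/3$ is safe up to logarithms. Theorems 2 and 3 then give a forgetting time $1/|\chi|=\tilde O(H^2+H^3/K^{2/3})$ for well-conditioned features.

Theorem 2 also covers continual tasks. With a constant discount $\gamma<1$ and feature covariance at least $\lambda I$, we may take $\mu=(1-\gamma)\lambda$. The multi-agent analysis of [3] requires $\alpha\lesssim\mu/\tau$ for every $K$. By Theorem 2, the step size $1/4$ is almost surely stable with
$$K=\tilde O\big(\tau+\sqrt{\tau/\mu}\,\big)$$
rollouts, without projection and without discarding data.

## 8 Discussions

Convergence of on-policy linear TD with decreasing step sizes is due to Tsitsiklis and Van Roy [18]. Constant step sizes with independent data are studied in [8, 10, 15], and Proposition 3(a) is the standard argument. For Markov data, [15] drops samples to restore near independence. The closest results on parallel rollouts, such as [3], reduce the noise term by a factor of $K$ while keeping the single-rollout step size. Those are mean-square error bounds, whereas ours concern almost-sure stability. We know of no published sharp dependence of the stable step size on the number of Markov rollouts.

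Several tools are borrowed. The dissipation is the Dirichlet form used for TD in [11]. Telescoping along arbitrary sequences, which underlies the lockstep baseline, follows the worst-case viewpoint of [16]. The energy $L_t$ is a perturbed Lyapunov function [9]. Leave-one-out comparisons are standard in statistics, and Theorem 1(b) is an instance of parametric resonance. Bounding Lyapunov exponents from below by subharmonicity is Herman's idea [7]; see also [2].

Our results are worst-case statements about linear TD(0) under a fixed policy. They do not bound the residual noise in the weights, and we have not optimized the logarithms or the dependence on $\lambda$. Whether some other coordinated reset schedule can beat $K^{2/3}$ remains open.

## References

[1] S. Bharthulwar, S. Tao, H. Su. Staggered environment resets improve massively parallel on-policy reinforcement learning. NeurIPS, 2025.

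[2] W. Craig, B. Simon. Subharmonicity of the Lyaponov index. Duke Math. J., 1983.

[3] N. Dal Fabbro, A. Mitra, G. Pappas. Federated TD learning over finite-rate erasure channels: linear speedup under Markovian sampling. arXiv:2305.08104, 2023.

[4] M. Gallici et al. Simplifying deep temporal difference learning. ICLR, 2025.

[5] H. Furstenberg, H. Kesten. Products of random matrices. Ann. Math. Statist., 1960.

[6] Huang Bojun. Steady state analysis of episodic reinforcement learning. NeurIPS, 2020.

[7] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. Comment. Math. Helv., 1983.

[8] Z. Kobeissi, É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

[9] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

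[10] C. Lakshminarayanan, C. Szepesvári. Linear stochastic approximation: how far does constant step-size and iterate averaging go? AISTATS, 2018.

[11] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[12] V. Mnih et al. Human-level control through deep reinforcement learning. Nature, 2015.

[13] V. Mnih et al. Asynchronous methods for deep reinforcement learning. ICML, 2016.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. COLT, 2024.

[16] R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. Machine Learning, 1996.

[17] R. Srikant, L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019.

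[18] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.

## Appendix A. Complete Proofs

### A.1 Lemma 1

The bounds on $L_t$ follow from $\|B_t\|\le1$. Let $g=-\alpha A_tw_t$, so $|g|^2\le\alpha^2D_t$. By (1),
$$|w_{t+1}|^2-|w_t|^2=-\alpha D_t-\alpha w_t^\top(B_t-B_{t+1})w_t+|g|^2 .$$
Therefore
$$L_{t+1}-L_t=-\alpha D_t+|g|^2-\alpha g^\top B_{t+1}g-2\alpha w_t^\top B_{t+1}g .$$
Since $\alpha(1+\alpha)\le1/3$, this gives (2). The last term of (2) is at most $\frac\alpha6D_t+6\alpha^3\|B_{t+1}\|^2|w_t|^2$, which gives (3). ∎

### A.2 Proposition 3

A rollout has zero features at least once in any $H$ consecutive times. We use this in two ways.

First, fix $w$ and telescope $\phi(s_t)^\top w$ up to the next such time. In steady state, Minkowski's inequality gives
$$\mathbb E(\phi(s_t)^\top w)^2\le H^2\,\mathbb E D_t^j(w). \tag{5}$$

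Second, the one-step change of $\phi(s_t^j)^\top w_t$ has root mean square over $j$ at most $(1+\alpha)\sqrt{D_t}$. So $N_t^2=\langle(\phi(s_t^j)^\top w_t)^2\rangle$ satisfies
$$N_t\le\tfrac54\sum_{u=t}^{t+H-1}\sqrt{D_u},\qquad N_t\le\tfrac54\sum_{u=t-H}^{t-1}\sqrt{D_u}, \tag{6}$$
the second for $t\ge H$.

**(a)** By (1) and (5), $\mathbb E|w_{t+1}|^2\le(1-\alpha(1-\alpha)\lambda/H^2)\,\mathbb E|w_t|^2$. Hence $\sum_t|w_t|^2<\infty$ almost surely.

**(b)** Use (2) with $\Sigma=0$. Its last term is at most $2\alpha^2(N_t+\sqrt{D_t})\sqrt{D_t}$. By (6), the sum of these terms over $H\le t\le t'$ is at most
$$4\alpha^2H\sum_{t\le t'}D_t\le\frac\alpha2\sum_{t\le t'}D_t .$$
It follows that $\sup_t|w_t|^2+\alpha\sum_tD_t\le C_H|w_0|^2$ on every path, where $C_H$ depends only on $H$.

Thus $N_t\to0$ and $w_{t+1}-w_t\to0$. The first rollout almost surely traverses, infinitely often, a fixed finite path whose features span $\mathbb R^d$. Hence $\liminf|w_t|=0$. Restarting the bound on $\sup_t|w_t|$ along this subsequence gives $w_t\to0$.

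**(c)** Let the features go around the square
$$0\to\tfrac12e_1\to\tfrac12(e_1+e_2)\to\tfrac12e_2\to0$$
in $n$ equal steps per side. Then let them go around its image under $J=\operatorname{diag}(1,-1)$. This is a deterministic episode of length $8n$ with covariance at least $\lambda_0I$.

The updates are Euler steps for $dw=\alpha\phi\,d\phi^\top w$. Solving this triangular equation on each side shows that the first square has propagator
$$W=\begin{pmatrix}1&\kappa\\-\kappa&1-\kappa^2\end{pmatrix}+O(\alpha/n),\qquad \kappa=\frac\alpha4\int_0^1e^{\alpha(x^2-1)/8}dx\asymp\alpha .$$
The whole episode has propagator $(JW)^2$, and $\det(I-JW)=-\kappa^2+O(\alpha/n)$. For $n=\lceil C/\alpha\rceil$ this is negative, so $JW$ has a real eigenvalue greater than $1$. ∎

### A.3 Lemma 2

Choose a multiple $\nu$ of $2\pi/n$ in $[64\theta/\alpha,65\theta/\alpha]$. Then $|\phi_k-\phi_{k+1}|=O(\nu)$, which bounds $\|R_k\|$. In complex notation,
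$$R_kz=\tfrac{h^2}2(\psi_k^2-\psi_k\psi_{k+1}e^{-i\nu})\,z+\tfrac{h^2}2e^{2i\nu k}(\psi_k^2-\psi_k\psi_{k+1}e^{i\nu})\,\bar z. \tag{7}$$

The sequences $\psi_k^2$ and $\psi_k\psi_{k+1}$ contain only the frequencies $0$ and $\pm2\pi/n$. Also $512\pi/n\le\nu\le0.065$. So the coefficient of $\bar z$ sums to zero over $k<n$, and it still does after multiplication by $e^{4\pi ik/n}$. The same orthogonality gives $\sum_k\phi_k\phi_k^\top=\frac{h^2n}4I$.

Put $\kappa=\cos(\pi/n)$ and $b=\alpha h^2n/(4m)$. Summing the coefficient of $z$ gives $\zeta=1-b+b\kappa e^{-i\nu}$, so $-\arg\zeta\in[b\nu/2,2b\nu]$. This exceeds $\theta$ at $h=1$. By continuity it equals $\theta$ for some $h$, and necessarily $h\asymp1$. Finally,
$$1-|\zeta|^2=2b(1-b)(1-\kappa\cos\nu)+b^2(1-\kappa^2)\asymp b\nu^2\asymp\theta^2/\alpha .\qquad∎$$

### A.4 Theorem 1

**(a)** By Proposition 3(b) we may assume $\alpha>1/(8H)$, which forces $\sqrt K\ge40/\lambda$. Take $\Sigma=\mathbb E_\rho[\phi\phi^\top]$. Independence gives $\mathbb E\|B_t\|^2\le1/K$, even in Frobenius norm.

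For the block of $H$ steps beginning at $t$, put
$$x=8\alpha^3\sum_{u=t+1}^{t+H}\|B_u\|^2,\qquad y=\frac\alpha{5H}(\lambda-\|B_t\|)_+ .$$
By (3) and (6),
$$L_{t+H}\le e^xL_t-\frac{\alpha}{4H}N_t^2\le(e^x-y)L_t .$$
Since $\log(e^x-y)\le2x-y$, every $w_0\ne0$ satisfies
$$\log\frac{L_{t+H}}{L_t}\le Z_t-\frac{\alpha\lambda}{5H},\qquad Z_t=2x+\frac{\alpha\|B_t\|}{5H}.$$

The variables $Z_t$ are stationary and nonnegative, with mean at most
$$\frac{16\alpha^3H}K+\frac\alpha{5H\sqrt K}\le\frac{\alpha\lambda}{100H}.$$
By Birkhoff's theorem their average over consecutive blocks converges to a limit with the same mean. By Markov's inequality, the limit is at most $\alpha\lambda/(10H)$ with probability at least $0.9$. On that event $\chi<0$.

**(b)** Let $Q$ be a large constant, and let $K$ be large in terms of $Q$. Implicit constants below do not depend on $Q$. Put
$$\delta=K^{-1/2},\qquad n=\lceil Q/(\alpha\delta)\rceil,\qquad\theta=2\pi/n .$$

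The task is a deterministic cycle of $m=2n$ states, with state $0$ terminal. The hypothesis on $\alpha$ gives $2n\le H$. Write weights as $(y,z)\in\mathbb R\times\mathbb C$. For $0\le k\le n$, give state $k$ the features $(0,\phi_k)$ from Lemma 2, and state $n+k$ the features $\frac12\psi_k(1,1)$. The two halves contribute constant multiples of $|z|^2$ and $(y+\operatorname{Re}z)^2$ to the covariance form, so the covariance is at least $\lambda_0I$.

Write $I-\alpha A_t=U-\alpha E_t$ with $U=\operatorname{diag}(1,\zeta)$. For any $\ell$,
$$\Phi_\ell=U^\ell+\sum_{k\ge1}(-\alpha)^k\sum_{0\le t_1<\dots<t_k<\ell}U^{\ell-1-t_k}E_{t_k}U^{t_k-t_{k-1}-1}\cdots E_{t_1}U^{t_1}. \tag{8}$$
We apply this to one period, $\ell=2n$, and note that $1-|\zeta|^{2n}\asymp\delta/Q$.

*Error terms.* Split $E_t=E_t'+E_t''$. Here $E_t'$ is the centered contribution of the rotor, which lies in the $zz$ block, and $E_t''$ comes from the second half.

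One rollout contributes $O(1/(\alpha n))$ to the average defining $E_t'$. It contributes $O(1/n)$, with mean $O(1/n^2)$, to the average defining $E_t''$. By independence and Markov's inequality, with probability at least $0.95$,
$$\alpha\sum_{t<2n}\|E_t'\|\le C\delta,\qquad\alpha\sum_{t<2n}\|E_t''\|\le C\alpha\delta .$$

On this event, the terms of (8) with $k\ge2$ total $O(\alpha^2\delta^2)$ in the $yy$ block, $O(\alpha\delta^2)$ in the off-diagonal blocks, and $O(\delta^2)$ in the $zz$ block. Within the same errors, the term $k=1$ equals $-\alpha\sum_tU_0^{-t}E_tU_0^t$, where $U_0=\operatorname{diag}(1,e^{-i\theta})$.

*First-order term.* The transition out of state $n+k$ contributes the map $(y,z)\mapsto\kappa_k(y+\operatorname{Re}z)(1,1)$, where
$$\kappa_k=\tfrac14\psi_k(\psi_k-\psi_{k+1})=\tfrac18\big(1-\cos\tfrac\pi n\big)-\tfrac14\sin\tfrac\pi{2n}\sin\big(\theta k+\tfrac\pi{2n}\big).$$
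Thus
$$\sum_k\kappa_k\asymp1/n,\qquad\Big|\sum_k\kappa_ke^{i\theta k}\Big|\asymp1,\qquad\sum_k\kappa_ke^{2i\theta k}=0 .$$

Rollout $j$ is in state $t+o_j \bmod 2n$, with independent uniform offsets $o_j$. For any function $F$ on the cycle and any integer $l$,
$$\sum_{t<2n}e^{il\theta t}\langle F(t+o_j)\rangle=\langle e^{-il\theta o_j}\rangle\sum_{k<2n}e^{il\theta k}F(k).$$
The parts of $\alpha\sum_tU_0^{-t}E_tU_0^t$ can now be read off.

- The $yy$ entry and the complex-linear part of the $zz$ block use $l=0$. The centered rotor contributes zero, and the second half contributes positive scalars $O(\alpha/n)=O(\alpha^2\delta/Q)$.
- The conjugate-linear part of the $zz$ block uses $l=2$. It vanishes by the last sum above and the observation after (7).
- The off-diagonal blocks use $l=1$. They are a vector $\beta$ and its transpose, with $|\beta|\asymp\alpha|\langle e^{-i\theta o_j}\rangle|$.

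By the Berry–Esseen theorem for $\cos\theta o_j$, we have $|\beta|\ge c\alpha\delta$ with probability at least $0.95$.

*Conclusion.* With probability at least $0.9$ both events hold, and
$$I-\Phi_{2n}=\begin{pmatrix}O(\alpha^2\delta/Q+\alpha^2\delta^2)&\beta^\top+O(\alpha\delta^2)\\ \beta+O(\alpha\delta^2)&\sigma I+O(\delta^2)\end{pmatrix},\qquad\sigma\asymp\delta/Q .$$
For large $K$ the lower right block has positive determinant. Its Schur complement is at most $\alpha^2\delta(C/Q+C\delta-cQ)$, which is negative for large $Q$. So $\det(I-\Phi_{2n})<0$, and $\Phi_{2n}$ has a real eigenvalue greater than $1$. Since $A_t$ has period $2n$, learning diverges. ∎

### A.5 Lemma 3

Let $r_t$ be the probability of being in a terminal or null state at time $t$. For $k\ge1$ put $g_k=\mathbb P(T>k)/\bar T$. This sequence is nonincreasing, vanishes for $k\ge H$, and has sum $G=1-1/\bar T$.

For $t\ge H$ we have $r_t=1-(g*r)_t$. So $x_t=r_t-1/(1+G)$ satisfies $x_t=-(g*x)_t$, and hence
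$$x_t=\tfrac12\big((g*g-g)*x\big)_t\qquad(t\ge2H).$$

Both $(g*g)_k$ and $g_k$ are at least $g_k\sum_{l<k}g_l$. These lower bounds sum to $(G^2-\sum_k g_k^2)/2$. Therefore
$$\|g*g-g\|_1\le G+\sum_kg_k^2\le G(1+1/\bar T)\le1,$$
and $|x_t|\le2^{-\lfloor t/(2H)\rfloor}$.

For $t\ge H$ and a non-null state $s$,
$$\mathbb P(s_t=s)=\frac1{\bar T}\sum_{k=1}^Hr_{t-k}\,\mathbb P(\text{an episode is at }s\text{ at step }k).$$
So the distance to stationarity is at most $\max_{1\le k\le H}|x_{t-k}|$, which is at most $1/4$ at $t=5H$.

The same formula shows that $s$ has stationary probability $\rho(s)/(1+G)\ge\rho(s)/2$. ∎

### A.6 Theorem 2

By Proposition 1 we may assume that the rollouts are stationary. Let $\Sigma$ be the stationary feature covariance. For a large constant $C_1$, put
$$b=\lceil C_1\Lambda\rceil\tau,\qquad q=C_1\Lambda/K,\qquad\ell=\Big\lceil\min\Big\{\frac1{\alpha^3q},\ \max\Big(2b,\frac1{\alpha\mu}\Big)\Big\}\Big\rceil .$$

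Take the constant in (4) large in terms of $C_1$. Then $\ell\ge2b$ and $\alpha^3q\ell\le2$, and the ratios
$$\frac{\alpha b}K,\qquad\frac{\alpha^3b}{K^2\mu},\qquad\frac{\alpha^3qb}{\alpha\mu\ell} \tag{9}$$
are as small as we wish. For the last one, note that it is at most $\max\{\alpha^5q^2b/\mu,\ \alpha^3qb\}$.

We study one block of $\ell$ steps. The vector $w_0$ may depend on the past and is normalized by $L_0=1$.

**Step 1: a good event.** Let $\mathcal G$ be the event that $\|B_t\|\le\sqrt q$ for all $0\le t\le\ell$. McDiarmid's inequality for the Frobenius norm gives
$$\mathbb P\big(\|B_t\|>(1+x)/\sqrt K\big)\le e^{-x^2/2}.$$
Put $\iota=\mathbb P(\mathcal G^c)+2^{-b/\tau}$. Since $\ell\le2b+\tau/\mu+1$, a large $C_1$ makes $\ell\iota/(\alpha\mu)$ as small as we wish.

Let $A_t^{-j}$ and $B_t^{-j}$ be obtained by replacing the features of rollout $j$ with zero. Let $\mathcal G_j$ be the event that $\|B_t^{-j}\|\le2\sqrt q$ for all $0\le t\le\ell$. This event contains $\mathcal G$, does not involve rollout $j$, and implies $\|B_t\|\le3\sqrt q$.

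Lemma 1 applies to both the full and the reduced system. Since $\alpha^3q\ell\le2$, summing (3) shows that on $\mathcal G_j$ any solution $x_t$ of either system, started at a time $u$ in the block, satisfies
$$\max_{u\le t\le\ell}|x_t|^2\le C|x_u|^2 .$$
For the reduced system it also gives
$$\sum_{t=u}^{\ell-1}|A_t^{-j}x_t|^2\le C|x_u|^2/\alpha. \tag{10}$$
These constants do not depend on $C_1$.

**Step 2: deleting one rollout.** For $b\le t<\ell$, let $\hat w_t^j$ be the result of running the reduced system from $w_{t-b}$ up to time $t$. Let $\Phi^{-j}_{t,u}$ be its propagator from $u$ to $t$. Then
$$\Delta_t^j\doteq w_t-\hat w_t^j=-\frac\alpha K\sum_{u=t-b}^{t-1}\Phi^{-j}_{t,u+1}\,a_u^jw_u .$$

Put $\mathcal D=\sum_{t<\ell}D_t$. Apply Cauchy–Schwarz to the sum over $u$, then sum over $t$, using $|a_u^jw_u|^2\le D_u^j(w_u)$. On $\mathcal G$ we obtain
$$\sum_{t=b}^{\ell-1}\langle|\Delta_t^j|^2\rangle\le\frac{C\alpha^2b^2}{K^2}\mathcal D,\qquad\sum_{t=b}^{\ell-1}\langle|A_t^{-j}\Delta_t^j|^2\rangle\le\frac{C\alpha b}{K^2}\mathcal D. \tag{11}$$
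The second bound uses (10) for each fixed $u$. The factor $\alpha b$ that it saves over the first is the source of the exponent $2/3$.

The objects $\hat w_t^j$, $A_t^{-j}$ and $\mathcal G_j$ are determined by $w_0$, the other rollouts, and rollout $j$ up to time $t-b$. Given that information, the transition of rollout $j$ at time $t$ is within $2^{-b/\tau}$ of its stationary law.

Put $\beta_t^j=\phi(s_{t+1}^j)\phi(s_{t+1}^j)^\top-\Sigma$. Since $\hat w_t^j$ is bounded on $\mathcal G_j$, exchanging $\mathcal G_j$ and $\mathcal G$ costs $O(\iota)$. Hence
$$\mathbb E\big[(\hat w_t^j)^\top\beta_t^jA_t^{-j}\hat w_t^j;\mathcal G\big]=O(\iota),\qquad\mathbb E\big[D_t^j(\hat w_t^j);\mathcal G\big]\ge\mu\,\mathbb E\big[|\hat w_t^j|^2;\mathcal G\big]-C\iota. \tag{12}$$

**Step 3: the last term of (2).** We have $B_{t+1}=\langle\beta_t^j\rangle$ and $\|\beta_t^j\|\le1$. Dropping indices,
$$w^\top\beta Aw-\hat w^\top\beta A^{-j}\hat w=\Delta^\top\beta Aw+\hat w^\top\beta\big(A^{-j}\Delta+a^jw/K\big).$$
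Average over $j$, sum over $b\le t<\ell$, and multiply by $2\alpha^2$. By (11), (9) and $\alpha b\ge1$, the result on $\mathcal G$ is at most
$$\frac{C\alpha^3b}K\mathcal D+\frac{C\alpha^2\sqrt{\alpha b\ell\mathcal D}}K\le\frac\alpha4\mathcal D+\frac{C\alpha^4b\ell}{K^2}.$$

Use (3) for $t<b$, and (2) and (12) for $t\ge b$. With $X=\mathbb E[L_\ell;\mathcal G]$, this gives
$$X\le1-\frac\alpha4\mathbb E[\mathcal D;\mathcal G]+C\alpha^3qb+\frac{C\alpha^4b\ell}{K^2}+C\ell\iota. \tag{13}$$

**Step 4: the dissipation.** We have
$$D^j(w)\ge\tfrac12D^j(\hat w)-4|\Delta|^2,\qquad|\hat w|^2\ge\tfrac12|w|^2-|\Delta|^2 .$$
On $\mathcal G$, Step 1 gives $|w_t|^2\ge cL_\ell$. Apply (12) and sum over $t\ge b$. By (11) and (9), the terms $|\Delta|^2$ can be absorbed in $\mathcal D$. We get
$$\mathbb E[\mathcal D;\mathcal G]\ge c\mu\ell X-C\ell\iota .$$

With (13) and (9), this yields $(1+c\alpha\mu\ell)X\le1+\frac c2\alpha\mu\ell$. Off $\mathcal G$ we still have $\log L_\ell\le C\ell$. Therefore
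$$\mathbb E\log L_\ell\le X-1+C\ell\iota\le-c\min\{1,\alpha\mu\ell\}.$$

Apply this to consecutive blocks, with an initial vector $w_0$ that is uniform on the unit sphere and independent of the data. Then $\mathbb E\log\|\Phi_t\|$ exceeds $\mathbb E\log|\Phi_tw_0|$ by at most a constant depending only on $d$. Hence $\chi\le-c\min\{1/\ell,\alpha\mu\}$, and the definition of $\ell$ finishes the proof. ∎

### A.7 Theorem 3

**(a)** By Proposition 3(b) we may assume $\alpha>1/(8H)$. Lemma 3 allows $\tau=8H$. The perturbed covariance is at least $\frac\lambda2I$ by Appendix A.5, so (5) allows $\mu=\lambda/(2H^2)$. The assumed bound on $\alpha$ implies both conditions in (4).

**(b)** Fix a large integer $Q$, and let $K$ be large in terms of $Q$. Constants do not depend on $Q$ unless indicated. Put
$$r=Q^{-2},\qquad\Omega=(K/r^4)^{1/3},\qquad n=\lceil\Omega^2/\alpha\rceil,\qquad\ell=Qn,\qquad\omega=\frac{\alpha^2r^2\Omega}K=\frac{\alpha^2}{r^2\Omega^2}.$$
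We may assume $\Omega\ge r^{-8}$. Then
$$\Omega/\sqrt K\le r^2,\qquad\sqrt\omega\le r^2,\qquad\alpha/\sqrt K\le r^2\sqrt\omega,\qquad\alpha/n\le r^2\omega. \tag{14}$$

**Step 1: the task.** Episodes have length $2n$, which is at most $H$ by the hypothesis on $\alpha$. Let $m\in[2n,4n]$ be the mean length of an episode plus the following wait. Take the rotor of Lemma 2 with $\theta=\Omega/n$. Its damping satisfies $\sigma\doteq-n\log|\zeta|\asymp1$. Define
$$f(x)=\tfrac14\psi(x)(1+\Omega^{-1}\cos\Omega x),\qquad g(x)=\tfrac14\psi(x)(1+\cos\Omega x).$$

Each episode draws independent uniform $\xi\in\{1,-1\}$ and $\xi'\in\{1,i\}$, which are stored in the state. For $0\le k\le n$, the features are
$$(0,\ \xi'\phi_k)\ \text{ at step }k,\qquad\big(f(k/n),\ \xi\eta\,g(k/n)\big)\ \text{ at step }n+k .$$
The factor $\xi'$ only changes the sign of the coefficient of $\bar z$ in (7). For $\eta\in[0,r]$, the covariance is block diagonal and at least $\lambda_0I$. We show that some $\eta\in[r/2,r]$ gives divergence.

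Regard $A_t$ as a $3\times3$ matrix whose entries are polynomials in $\eta$, and allow complex $\eta$ with $|\eta|\le r$. The number $\zeta$ now stands for the corresponding real $2\times2$ matrix. Multiply the $z$ coordinates by $\sqrt\Omega$, which does not change $\chi=\chi(\eta)$. By Proposition 1 we may take the rollouts stationary.

**Step 2: moment bounds.** Write $I-\alpha A_t=U-\alpha E_t$ as in (8). Each block of $E_t$ is an average of $K$ independent terms, with the following bounds.

| Block | Norm of one term | Norm of its mean |
|---|---|---|
| $yy$ | $C/n$ | $C/n^2$ |
| $yz$ and $zy$ | $Cr\sqrt\Omega/n$ | $0$ |
| $zz$ | $C\Omega/(\alpha n)$ | $Cr^2\Omega^2/n^2$ |

To check these, write $f_k=f(k/n)$ and $g_k=g(k/n)$. Use $|f'|\le C$, $|g'|\le C\Omega$, and the identity $\sum_k f_k(f_k-f_{k+1})=\frac12\sum_k(f_k-f_{k+1})^2$, which also holds for $g$. This identity shows in addition that $\mathbb E E_t^{yy}\ge0$.

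With sums over $t<\ell$, define
$$X=\alpha\sum_t\|E_t\|,\qquad Y_0=\alpha\sum_t|E_t^{yy}|,\qquad Y=Y_0+\alpha\sum_t\big(|E_t^{yz}|+|E_t^{zy}|\big),$$
$$W=\alpha\sum_t\big(|\zeta|^t|E_t^{yz}|+|\zeta|^{\ell-1-t}|E_t^{zy}|\big).$$

An average of $K$ independent centered terms bounded by $M$ has $L^4$ norm $O(M/\sqrt K)$. Minkowski's inequality, (14) and $\sum_t|\zeta|^t=O(n)$ therefore give
$$\|X\|_4\le CQr^2,\qquad\|Y_0\|_4\le CQr^2\sqrt\omega,\qquad\|Y\|_4\le CQ\sqrt\omega,\qquad\|W\|_4\le C\sqrt\omega .$$
Since $r=Q^{-2}$,
$$\mathbb E[Y_0^2+Y^2X+W^2]\le C\omega. \tag{15}$$

Always $X\le CQ\Omega$, and changing one rollout changes $X$ by at most $CQ\Omega/K$. For large $Q$, McDiarmid's inequality gives
$$\mathbb P(X>1/10)\le\exp(-c_QK^{1/3}),$$
where $c_Q>0$ depends on $Q$. Also $\omega\ge\alpha/n\ge H^{-2}$ and $\Omega\le H$. So if the constant in $K\ge C\log^3H$ is large in terms of $Q$,
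$$\mathbb E[X+X^2;\ X>1/10]\le\omega. \tag{16}$$

**Step 3: the norm of one block.** Put
$$S=\alpha^2\sum_{0\le u<t<\ell}E_t^{yz}\zeta^{t-u-1}E_u^{zy}.$$
On the event $X\le1/10$, expansion (8) gives
$$\Phi_\ell^{yy}=1-\alpha\sum_tE_t^{yy}+S+O(Y_0^2+Y^2X),\qquad|\Phi_\ell^{yz}|+|\Phi_\ell^{zy}|\le W+CYX .$$

On this event we also have $\|\Phi_\ell-U^\ell\|\le e^{0.1}-1$, while $|\zeta|^\ell=e^{-\sigma Q}$. So $|\Phi_\ell^{yy}|-\|\Phi_\ell^{zz}\|\ge1/2$ for large $Q$. Comparison with the $2\times2$ matrix of block norms gives
$$\|\Phi_\ell\|\le|\Phi_\ell^{yy}|+2\big(|\Phi_\ell^{yz}|+|\Phi_\ell^{zy}|\big)^2 .$$

Now use $\log x\le x-1$, the inequality $|a|-1\le\operatorname{Re}(a-1)+\frac12|a-1|^2$, and $Y\le3X$. We obtain
$$\log\|\Phi_\ell\|\le-\alpha\sum_tE_t^{yy}+\operatorname{Re}S+C(Y_0^2+Y^2X+W^2).$$
Off the event, $\log\|\Phi_\ell\|\le X$ and $Y_0+|S|\le X+X^2$. By (15), (16) and Proposition 1,
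$$\ell\chi(\eta)\le\operatorname{Re}\mathbb ES+C\omega. \tag{17}$$

**Step 4: the feedback is positive.** Because of the signs $\xi$, only pairs of transitions from the same episode of the same rollout contribute to $\mathbb ES$. Each position in the episode has stationary probability $1/m$. Hence
$$\mathbb ES=\frac{\alpha^2\eta^2}{Km}\sum_{0\le l<k<n}(\ell-k+l)\,f_k(g_k-g_{k+1})\,g_l(f_l-f_{l+1})\,|\zeta|^{k-l-1}\cos\big(\theta(k-l-1)\big).$$
We have
$$16fg'=-\Omega\psi^2\sin\Omega x+O(1),\qquad16gf'=\psi\,(1+\cos\Omega x)(\psi'-\psi\sin\Omega x)+O(1/\Omega).$$

Put $x=k/n$ and $x'=l/n$, and pass to an integral. Since $\Omega/n\le1/\Omega$, we get $\mathbb ES=(\eta/r)^2\omega G$, where $G$ is real, independent of $\eta$, and equal up to $O(Q/\Omega)$ to
$$\frac n{256m}\iint_{0<x'<x<1}(Q-x+x')\,e^{-\sigma(x-x')}\,\psi(x)^2\psi(x')\,F(x,x')\,dx'\,dx .$$
Here
$$F=\sin\Omega x\,\cos\Omega(x-x')\,(1+\cos\Omega x')\,\big(\psi(x')\sin\Omega x'-\psi'(x')\big).$$

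Expand $F$ in the exponentials $e^{i\Omega(ax+bx')}$ with integers $a,b$. The term with $a=b=0$ is $\psi(x')/4$. Every other term contributes $O(Q/\Omega)$, by one integration by parts. Since $\sigma\asymp1$ and $m\asymp n$, we conclude that $G\ge cQ$.

**Step 5: from an upper bound to divergence.** The function $t^{-1}\mathbb E\log\|\Phi_t(\eta)\|$ is continuous on the disc $|\eta|\le r$ and subharmonic inside it, because $\Phi_t$ is polynomial in $\eta$. It decreases to $\chi(\eta)$ along $t=2^k$. So
$$u(\eta)=\ell\chi(\eta)/\omega-G\operatorname{Re}(\eta^2/r^2)$$
is upper semicontinuous on the closed disc and subharmonic inside it. By (17), $u\le C$.

At $\eta=0$ the coordinate $y$ decouples. Thus
$$\ell\chi(0)\ge\ell\,\mathbb E\log(1-\alpha E_t^{yy})\ge-CQ\alpha/n\ge-C\omega,$$
which means $u(0)\ge-C$.

Suppose that $\chi\le0$ on the whole segment $[r/2,r]$. Then $u\le-G/4$ there. In the disc slit along this segment, the slit has harmonic measure $p>0$ seen from $0$. By scaling, $p$ is an absolute constant. Proposition 2 gives
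$$-C\le u(0)\le C-pG/4,$$
which is false for large $Q$. Hence $\chi(\eta)>0$ for some $\eta\in[r/2,r]$, and that task diverges almost surely.

**(c)** The proof of (b) used only that the rollouts are independent, that their joint chain is irreducible and positive recurrent, and that $2n\le m\le4n$. All three hold for the stated waiting laws, once the remaining wait is stored in the state.

For staggered resets, take $m=2n$ and add a common uniform shift to the offsets. The joint chain is then stationary and irreducible. Given the shift, the rollouts are independent.

Their empirical distribution of positions differs from the uniform one by $O(1/K)$ on every interval. Consider any block in Step 2, averaged over $\xi$ and $\xi'$, as a function of position. Its total variation is at most $C\Omega$ times the listed bound for one term, because averaging over $\xi'$ removes the rapidly oscillating part of (7).

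By summation by parts, conditioning on the shift changes the mean of each block of $E_t$ by at most $C\Omega/K\le C/\sqrt K$ times that bound. So the estimates of Step 2 hold conditionally on the shift. Steps 3 to 5 are unchanged. ∎
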